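# Graphon Filters: The Price of Not Seeing the Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Morency and Leus proposed designing polynomial graph filters from a graphon alone. We determine what this costs in filter order for low pass filtering and for consensus. The shift operator is the scaled adjacency matrix of an $N$-node sample, and the tolerance is $1/4$ in operator norm.

On the graphon $e^{-a|x-y|}$, keeping the leading $M$ modes, for large $M\le N^{1/7}$, takes order $\Theta(M)$ in the limit or when the sample is known. From the graphon alone it takes order $\Theta(M+M^2/\log N)$. Below this threshold, every design that succeeds on the graphon has exponentially large norm on the sample with high probability.

For consensus, consider constant-degree graphons, possibly depending on $N$, with spectral gap at least $N^{-\alpha}$, $0<\alpha<1/2$, on which order $K$ suffices in the limit. For fixed large $K$ and $N\to\infty$, the worst-case order of a design made from the graphon alone is $\Theta_\alpha(\sqrt K\,e^{\sqrt{\beta K}})$, where $\beta=\log\frac1{1-2\alpha}$.

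## I. Introduction

A simple graph filter is a polynomial in a shift operator, and its order is the number of diffusion steps it uses. A designer who knows the spectrum can place zeros on isolated eigenvalues and save many steps. Finite-time consensus is the extreme case [4].

Morency and Leus [1] show that a fixed filter on a random graph converges to the same filter on the graphon. They then choose the coefficients from the graphon, without looking at the graph, and test the method on low pass and consensus tasks. One would like a stronger conclusion: that the order which suffices on the graphon also suffices, up to a constant, on any sample large enough to resolve the relevant frequencies. We show that this is false for every design method, and we find what is true in its place.

Our first contribution concerns the exponential graphons used in [1]. For large $M\le N^{1/7}$, the optimal order of an $M$-mode low pass filter designed from the graphon is $\Theta(M+M^2/\log N)$, against $\Theta(M)$ for a known graph (Theorem 1). In effect, only about $\log N$ of the graphon's eigenvalues can be exploited. Our second contribution is the worst case for consensus on constant-degree graphons with gap at least $N^{-\alpha}$, $\alpha<1/2$. For fixed large $K$ and $N\to\infty$, order $K$ becomes order $\sqrt K e^{\sqrt{\beta K}}$, with upper and lower bounds that differ by a factor depending only on $\alpha$ (Theorem 2).

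Transferability results such as [2] bound the error of a given filter through its Lipschitz constant, whereas we optimize over all filters. Kruzick and Moura [5] design consensus filters from a random graph model, and Apers and Sarlette [6] observe that filters tuned to a clustered spectrum can be fragile.

The closest results come from numerical analysis, where Greenbaum [7] introduced approximation on tiny intervals around the eigenvalues. Musco, Musco and Sidford [8] construct $O(\log^2\kappa)$ eigenvalues, with condition number $\kappa$, for which such approximation requires degree $\Omega(\kappa^{1/5})$. A root-exponential gap therefore already appears in their work, without a sharp exponent or a matching upper bound. Kelner et al. [9] treat a fixed number of spectral bands up to polylogarithmic factors. Our designs use repeated zeros at the far eigenvalues, an idea also present there. The lower bounds in [8], [9] concern polynomials that are small on whole intervals. Ours apply to polynomials that need only work on the random spectrum itself.

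Section II fixes the model. Sections III and IV treat the two tasks, and each ends with its theorem. Section V concludes.

Bold letters denote vectors and matrices. The norm $\|\cdot\|$ is the Euclidean, $L^2$ or operator norm, and $\log$ is natural. "With high probability" (w.h.p.) means with probability tending to $1$ as $N\to\infty$, uniformly over the admissible tasks, graphons and designs. We take $N$ large throughout and write
$$\delta=N^{-1/2}\log N .$$

## II. Random Graphs, Shift Operators, and Designs

A graphon is a symmetric measurable function $\mathcal W:[0,1]^2\to[0,1]$. It defines the operator $Tf(x)=\int_0^1\mathcal W(x,y)f(y)\,dy$. Draw independent uniform points $\mu_1,\dots,\mu_N$, and join $i\ne j$ independently with probability $\mathcal W(\mu_i,\mu_j)$. Let $\mathbf A$ be the adjacency matrix. As in [1], the shift operator is $\mathbf S=\mathbf A/N$. Its eigenvalues are $\hat\lambda_1\ge\dots\ge\hat\lambda_N$.

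**Definition.** A *filter* is a real polynomial $p$, and its *order* is its degree. A *graphon design* is a filter that may depend on $\mathcal W$, $N$ and the task, but not on the sample. A filter *realizes* a target $\Pi$ on an operator $B$ if $\|p(B)-\Pi\|\le1/4$.

In [1] the target is prescribed in a Tchebyshev basis, and it may be unreachable at every order. Our targets on the graphon are spectral projections of $T$, which are reachable. The lower bounds below are therefore not caused by a mismatch of bases.

We use the inequalities of Weyl, Davis–Kahan and Dvoretzky–Kiefer–Wolfowitz, together with the following facts.

- *Matrix Bernstein* [15]. Suppose a symmetric $N\times N$ matrix has independent centred entries on and above the diagonal, bounded by $1$ and of variance at most $\sigma^2$. Then its norm is $O(\sigma\sqrt{N\log N}+\log N)$ w.h.p.
- *Bernstein and Tchebyshev.* If $\deg q\le D$ and $|q|\le1$ on $[-1,1]$, then $|q'(x)|\le D/\sqrt{1-x^2}$ for $|x|<1$, and $|q(x)|\le(2|x|)^D$ for real $|x|\ge1$.
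- *Jackson.* An even, $2\pi$-periodic, $L$-Lipschitz function is uniformly within $O(L/D)$ of a cosine polynomial of degree $D$.

## III. Low Pass Filtering

Fix $a>0$ and let $\mathcal W(x,y)=e^{-a|x-y|}$. In this section, positive constants $c,C,M_0$ and those implicit in $\asymp$ depend only on $a$, and $M_0\le M\le N^{1/7}$. In particular $M^3\delta\to0$. The targets $\Pi_M$ and $\hat\Pi_M$ are the projections onto the leading $M$ eigenvectors of $T$ and of $\mathbf S$.

### A. The spectrum of the sample

The function $g=Tf$ solves $-g''+a^2g=2af$ with $g'(0)=ag(0)$ and $g'(1)=-ag(1)$. Hence the eigenpairs of $T$ are
$$\lambda_j=\frac{2a}{a^2+\omega_j^2},\qquad \phi_j(x)\propto\cos\big(\omega_jx-\arctan(a/\omega_j)\big),$$
where $\omega_j+2\arctan(\omega_j/a)=j\pi$. Thus $\omega_j\asymp j$ and $\omega_{j+1}-\omega_j\asymp1$.

Call a list $1\ge t_1>\dots>t_{2M}$ *regular* if
$$t_j\asymp j^{-2},\qquad t_j-t_{j+1}\asymp j^{-3}.$$
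The $\lambda_j$ form a regular list. Also, there is $\kappa=\kappa(a)>0$ such that every normalized $\phi_j$ satisfies $|\phi_j|\ge2\kappa$ on a set of measure at least $0.9$.

Label the nodes so that $\mu_1\le\dots\le\mu_N$. Let $\mathbf A^\circ$ be $\mathbf A$ with the entries on the matching $\{i,i+\lfloor N/2\rfloor\}$, $i\le\lfloor N/2\rfloor$, set to zero. Let $T^\circ$ be the operator of the empirical graphon of $\mathbf A^\circ$, that is, of its step kernel on the $N\times N$ grid. The nonzero eigenvalues of $T^\circ$ are those of $\mathbf A^\circ/N$. Define the event
$$\mathcal E=\Big\{\max_i|\mu_i-i/N|\le\delta,\quad\|T^\circ-T\|\le\delta/2\Big\}.$$

This event holds w.h.p., by the argument of [3]. Indeed, $\max_i|\mu_i-i/N|=O_P(N^{-1/2})$, the kernel is Lipschitz, the edge noise is controlled by matrix Bernstein, and the diagonal and the matching contribute $O(1/N)$. On $\mathcal E$, Weyl's inequality gives
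$$|\hat\lambda_j-\lambda_j|\le\delta\quad(j\le2M),\qquad\hat\lambda_N\ge-\delta. \tag{1}$$
So $\hat\lambda_1,\dots,\hat\lambda_{2M}$ is regular too.

Although these eigenvalues are close to their limits, they cannot be predicted to high precision. We show this with Erdős's antichain argument [10].

**Proposition 1.** *Let $p\ne0$ be a graphon design of order at most $M^2$. Then w.h.p. no zero of $p$ is within $N^{-3}$ of any of $\hat\lambda_1,\dots,\hat\lambda_M$.*

*Proof.* Condition on the $\mu_i$ and on $\mathbf A^\circ$, with $\mathcal E$ holding. The matching edges remain independent, with probabilities in $[e^{-a},e^{-a/4}]$.

Fix $j\le M$ and let $\mathbf v$ be the $j$-th unit eigenvector of $\mathbf A^\circ/N$. By Davis–Kahan, the step function with values $\sqrt N v_i$ is within $CM^3\delta=o(1)$ of $\pm\phi_j$ in $L^2$. Hence at least $0.8N$ coordinates satisfy $|v_i|\ge\kappa/\sqrt N$. Call a matching pair *good* if both of its coordinates do. There are at least $N/4$ good pairs.

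Give the matching entries arbitrary values in $[0,1]$. This changes $\mathbf A^\circ/N$ by at most $1/N$ in norm. The $j$-th eigenvalue stays simple, and its unit eigenvector $\mathbf u$, suitably signed, satisfies
$$\|\mathbf u-\mathbf v\|\le CM^3/N=o(N^{-1/2}).$$
The derivative of the eigenvalue with respect to the entry of a good pair $\{i,i'\}$ is $2u_iu_{i'}/N$. It therefore has the sign of $v_iv_{i'}$ and modulus at least $\kappa^2/(2N^2)$.

Condition also on the other matching edges, and complement the variables whose derivative is negative. For each real $x$, the event $|\hat\lambda_j-x|\le N^{-3}$ is now an antichain in the Boolean cube. Each variable is a mixture that is a fair coin with probability $c$. Outside an event of probability $e^{-cN}$ there are at least $cN$ fair coins, so Sperner's theorem bounds the probability of the antichain by $C/\sqrt N$.

A union bound over $j$ and over the real parts of the zeros of $p$ gives $CM^3/\sqrt N\to0$. ∎

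### B. Filter design

The next construction cancels the $r$ largest eigenvalues and approximates a step on the rest of the spectrum.

**Proposition 2.** *Let $(t_j)$ be regular, $\theta=(t_M+t_{M+1})/2$ and $\Delta=t_M-t_{M+1}$. There are constants $c_0,C_0$ such that, for $1\le r\le c_0M$ and $0\le\epsilon\le e^{-C_0r}$, some filter of order at most $CM^2/r$ is*

- *within $1/4$ of $0$ on $[-\theta,\theta-\Delta/4]$;*
- *within $1/4$ of $1$ on $[\theta+\Delta/4,t_r]$ and on each interval $[t_j-\epsilon,t_j+\epsilon]$, $j\le r$.*

*Proof.* Put $\tau=t_r$, and choose $c_0$ so that $\theta\le\tau/8$. Substitute $t=-\theta+(\tau+\theta)\sin^2(\varphi/2)$. The band $|t-\theta|\le\Delta/4$ then has $\varphi$-length at least $c\Delta/\sqrt{\theta\tau}\ge cr/M^2$. Jackson's theorem gives a polynomial $q$ of degree $D\le CM^2/r$ that is bounded by $1.1$ on $[-\theta,\tau]$ and is within $0.1$ of $1_{\{t<\theta\}}$ there, outside the band.

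Set $m=\lceil M^2/r^2\rceil$, $L_j=1+\log(r/j)$, $m_j=\lceil mL_j\rceil$ and
$$R(t)=\prod_{j\le r}(1-t/t_j)^{m_j}.$$
Its degree is $n\le3mr$. The Taylor coefficients of $1/R$ at $0$ are nonnegative, and $1/R(\tau/2)\le2^n$. Let $V$ be the Taylor polynomial of $1/R$ of degree $2n$. Then
$$0\le RV\le1\ \text{ on }[0,\tau],\qquad|1-RV|\le(9/8)^n\,2^n\,4^{-2n-1}<0.05\ \text{ on }[-\theta,\theta].$$
So $p=1-RVq$ has the required order, and the required accuracy on both long intervals.

Now let $|t-t_j|\le\epsilon$ with $j\le r$, so that $|t|/\tau\le C(r/j)^2$. We bound $q$ by Tchebyshev's inequality and use $|V(t)|\le2^n\max(1,2|t|/\tau)^{2n}$. Each factor of $R$ with index other than $j$ is at most $1+|t|/\tau$ in modulus. Hence
$$\log|RVq(t)|\le C(D+n)L_j+m_j\log(\epsilon/t_j)\le mL_j\big(Cr-C_0r+\log(Cr^2)\big).$$
For $C_0$ large this is at most $-2$. ∎

### C. The lower bound

We first show that a filter with a sharp cut-off must be large somewhere near the origin. This is a form of the principle that low-degree polynomials bounded on a grid are bounded between the grid points [11].

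**Proposition 3.** *There are constants $c_1,C_1$ with the following property. If $(t_j)$ is regular and $|p(t_j)-1_{\{j\le M\}}|\le1/4$ for all $j\le2M$, then*
$$\deg p\ge c_1M\qquad\text{and}\qquad\max_{z\in\mathbb C,\ |z|\le C_1M^{-2}}|p(z)|\ge e^{c_1M}.$$

*Proof.* Use the variable $x=(t-t_M)/(t_M-t_{2M})$, and call the images of the $t_j$ nodes. Every point of $[-1,1]$ is within $C/M$ of a node. The node of $t_M$ is $0$, and the node of $t_{M+1}$ is at distance at most $C/M$ from it.

Let $D=\lfloor cM\rfloor\ge1$ with $c$ small. We claim that no real polynomial $q$ of degree at most $D$ is within $1/3$ of $1_{\{x\ge0\}}$ at all nodes in $[-1,1]$.

Suppose $q$ is such a polynomial. Put $F=(1-x^2)^Dq$ and $H=\max_{[-1,1]}|F|$. Then $|q|\le(4/3)^DH$ on $[-1/2,1/2]$, so Tchebyshev's inequality gives
$$|F(x)|\le\big(16(1-x^2)/3\big)^DH\qquad(|x|\le1).$$
Thus $H$ is attained in $|x|\le0.91$. Bernstein's inequality gives $|F'|\le10DH$ on $|x|\le0.95$. Comparison with the nearest node yields $H\le4/3+CDH/M$, and so $H\le2$. But $F$ changes by at least $1/3$ between the nodes of $t_M$ and $t_{M+1}$. This forces $1/3\le CD/M$, which is false for small $c$. The claim follows, and it gives the degree bound.

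By Cauchy's estimates, the Taylor polynomial of $p$ of degree $D$ in $x$ differs from $p$ on $[-1,1]$ by at most $2^{-D}\max_{|x|\le2}|p|$. By the claim, this quantity exceeds $1/12$. The disc $|x|\le2$ lies in $|z|\le C_1M^{-2}$, which proves the second bound. ∎

In the other direction, a filter whose zeros miss the leading eigenvalues cannot be very large on that disc.

**Proposition 4.** *Let $(t_j)$ be regular and $0<\eta\le1$. Let $p$ have degree $K$, satisfy $|p(t_j)|\le B$ for $j\le M$, and have no zero within $\eta$ of $t_1,\dots,t_M$. Then*
$$\max_{|z|\le C_1M^{-2}}\log|p(z)|\le\log B+\frac{CK\log(1+1/\eta)}{M}.$$

*Proof.* Normalize $B=1$ and put $L=\log(1+1/\eta)$. If $p$ has leading coefficient $p_K$ and zeros $\zeta$, define
$$u(t)=\log|p_K|+\sum_\zeta\log\max(|t-\zeta|,\eta).$$
Then $u\ge\log|p|$, and $u(t_j)\le0$ for $j\le M$. On $[0,1]$ each summand first decreases and then increases, with oscillation at most $L$. So $u$ has total variation at most $2KL$, and
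$$\sum_{j<M}\ \max_{[t_{j+1},t_j]}\log^+|p|\le2KL.$$
Regularity gives $\int_{t_{j+1}}^{t_j}t^{-3/2}dt\le C$. Therefore
$$\int_{t_M}^{t_1}\log^+|p(t)|\;t^{-3/2}\,dt\le CKL. \tag{2}$$

Let $b_0=\max(2C_1M^{-2},t_M)$, and take $b\in[b_0,2b_0]$ and $b'\in[t_1/2,t_1]$. Let $\nu_z$ be the harmonic measure of the complement of $[b,b']$ in the Riemann sphere, and let $g$ be its Green function with pole at infinity [16]. The function $\log|p|-Kg$ is subharmonic in this domain, so
$$\log|p(z)|\le\int\log^+|p|\,d\nu_z+Kg(z).$$
The right side is nonnegative and harmonic in $|z|<b$. By Harnack's inequality, on $|z|\le b_0/2$ it is at most three times its value at $0$. At $0$ we have
$$g(0)=\log\frac{\sqrt{b'}+\sqrt b}{\sqrt{b'}-\sqrt b}\le\frac CM,\qquad d\nu_0=\frac{\sqrt{bb'}\,dt}{\pi t\sqrt{(t-b)(b'-t)}}.$$
Average uniformly over $b$ and $b'$. This removes both endpoint singularities and leaves a density of at most $C\sqrt{b_0}\,t^{-3/2}\le Ct^{-3/2}/M$ on $[b_0,t_1]$. Now apply (2). ∎

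We can now state the first result.

**Theorem 1.** *Let $\mathcal W(x,y)=e^{-a|x-y|}$, $M_0\le M\le N^{1/7}$ and $K_*=M+M^2/\log N$.*

1. *The least order that realizes $\Pi_M$ on $T$ lies in $[cM,CM]$. W.h.p. so does the least order of a sample-dependent filter that realizes $\hat\Pi_M$ on $\mathbf S$.*
2. *Some graphon design of order at most $CK_*$ realizes $\hat\Pi_M$ on $\mathbf S$ w.h.p.*
3. *Every graphon design $p$ of order at most $cK_*$ fails w.h.p. to realize $\hat\Pi_M$ on $\mathbf S$. If such a design realizes $\Pi_M$ on $T$, then $\|p(\mathbf S)\|\ge e^{cM}$ w.h.p.*

*Proof.* For part 1, take $t_j=\lambda_j$ or, on $\mathcal E$, $t_j=\hat\lambda_j$. Apply Proposition 3, and Proposition 2 with $\epsilon=0$ and $r=\lfloor c_0M\rfloor$.

For part 2, apply Proposition 2 with $t_j=\lambda_j$, $\epsilon=\delta$ and $r=\lfloor c\min(M,\log N)\rfloor$. For small $c$ we have $\delta\le e^{-C_0r}$. By (1), each eigenvalue of $\mathbf S$ lies in an interval on which the filter has the correct value to within $1/4$.

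For part 3, first let $M\le\log N$. Then the order is below $c_1M$, and Proposition 3 excludes realization both on $T$ and, on $\mathcal E$, on $\mathbf S$.

Otherwise the order is at most $2cM^2/\log N$. Apply Propositions 1 and 4 with $t_j=\hat\lambda_j$ and $\eta=N^{-3}$. For small $c$ they give, w.h.p.,
$$\max_{|z|\le C_1M^{-2}}|p(z)|\le\|p(\mathbf S)\|\,e^{c_1M/2}.$$
If $p$ realizes its target on $T$ or on $\mathbf S$, Proposition 3 now forces $\|p(\mathbf S)\|\ge e^{c_1M/2}$. This proves the second assertion. It also proves the first, because realization on $\mathbf S$ requires $\|p(\mathbf S)\|\le5/4$. ∎

**Remark 1.** With the graph in hand, order $O(M)$ is available once $N\ge M^7$. A graphon design of that order needs $N=e^{\Omega(M)}$. Moreover, the filter $1-q$ from Proposition 2, taken with $\tau=1$, uses only the cut-off band and has order $O(M^2)$. Knowing the entire graphon improves on that bound by a factor of at most $O(\log N)$.

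## IV. Consensus Filtering

Fix $0<\alpha<1/2$ and an integer $K$, and put
$$\gamma=N^{-\alpha},\qquad\beta=\log\frac1{1-2\alpha},\qquad h=\frac\beta K,\qquad\Phi(K)=\sqrt{K/\beta}\;e^{\sqrt{\beta K}}.$$
Constants in this section may depend on $\alpha$ and $K$. Let $\Pi$ be the projection of $L^2[0,1]$ onto the constants. The target on the sample is the averaging matrix $\mathbf J=\mathbf e\mathbf e^{\mathsf T}$, where $\mathbf e=\mathbf 1/\sqrt N$.

Let $\mathcal C_N(K)$ be the class of graphons with the following properties.

- The degree $\int\mathcal W(x,y)\,dy$ is a constant $d$.
- The spectrum $\Sigma$ of $T$ on the mean-zero functions lies in $[-d,d-\gamma]$.
- Some filter of order at most $K$ realizes $\Pi$ on $T$.

Since $T$ is compact, $0\in\Sigma$, and hence $d\ge\gamma$.

### A. The spectrum of the sample

No smoothness is assumed here. We compare $\mathbf S$ with $T$ through an extension operator, in the spirit of [12]. Related bounds for sampled submatrices appear in [14].

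**Proposition 5.** *For $\mathcal W\in\mathcal C_N(K)$, the following hold w.h.p. First, $|\hat\lambda_1-d|\le3\delta$, and the leading unit eigenvector satisfies $\|\mathbf u_1\mathbf u_1^{\mathsf T}-\mathbf J\|=o(1)$. Second, every other eigenvalue $t$ of $\mathbf S$ is at most $d-\gamma/2$, and*
$$\operatorname{dist}(t,\Sigma)\le3\delta\ \text{ if }t\ge d/2,\qquad\operatorname{dist}(t,\Sigma)\le2\sqrt{d\delta}\ \text{ if }t<d/2.$$

*Proof.* Let $\xi_i=\mathcal W(\mu_i,\cdot)$, so that $\|\xi_i\|^2\le d$. Define $X:\mathbb R^N\to L^2$ by $X\mathbf v=N^{-1/2}\sum_iv_i\xi_i$.

Column $j$ of $X\mathbf S-TX$ is
$$N^{-1/2}\Big(N^{-1}\sum_{i\ne j}A_{ij}\xi_i-T\xi_j\Big).$$
Given $\mu_j$, the summands are independent, with mean $T\xi_j$ and second moment at most $d^2$.

For $j\ne k$, the $(j,k)$ entry of $\mathbf S^2-X^*X$ is
$$N^{-1}\Big(N^{-1}\sum_{i\ne j,k}A_{ij}A_{ik}-\langle\xi_j,\xi_k\rangle\Big).$$
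Given $\mu_j$ and $\mu_k$, the summands are independent Bernoulli variables with mean $\langle\xi_j,\xi_k\rangle$, and $\mathbb E\langle\xi_j,\xi_k\rangle=d^2$. Each diagonal entry has mean square $O(d^2/N^2)$.

Both operators therefore have expected squared Hilbert–Schmidt norm $O(d^2/N)$. Also $\mathbb E\|\mathbf{Se}-d\mathbf e\|^2\le2/N$. By Markov's inequality, w.h.p.
$$\|X\mathbf S-TX\|\le d\delta,\qquad\|\mathbf S^2-X^*X\|\le d\delta,\qquad\|\mathbf{Se}-d\mathbf e\|\le\delta.$$

Let $\mathbf{Sv}=t\mathbf v$ with $\|\mathbf v\|=1$, and put $s=\langle\mathbf e,\mathbf v\rangle$. The function $X\mathbf v$ has mean $ds$ and squared norm at least $t^2-d\delta$, and $\|(T-t)X\mathbf v\|\le d\delta$. Projecting onto the mean-zero functions gives the first inequality below, and the bound on $\mathbf{Se}$ gives the second:
$$\operatorname{dist}(t,\Sigma)^2\,(t^2-d\delta-d^2s^2)\le d^2\delta^2,\qquad|t-d|\,|s|\le\delta. \tag{3}$$

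Recall that $\delta=o(\gamma)$ and $\gamma\le d$. If $t>d-\gamma/2$, then (3) gives $s^2\ge t^2/d^2-o(1)\ge1/4-o(1)$. Hence $|t-d|\le3\delta$, and then $s^2=1-o(1)$. At most one vector of an orthonormal eigenbasis can have this property. One does, because $\hat\lambda_1\ge\mathbf e^{\mathsf T}\mathbf{Se}\ge d-\delta$.

If $d/2\le t\le d-\gamma/2$, then $s=o(1)$ and the bracket in (3) is at least $d^2/9$. If $t<d/2$, then $d|s|\le2\delta$ and the bracket is at least $t^2-2d\delta$. This settles the case $|t|\ge2\sqrt{d\delta}$. For smaller $|t|$, use $0\in\Sigma$. ∎

### B. Filter design

We keep the zeros of a filter that works on the graphon, after moving them to the real line, and raise their multiplicities.

**Proposition 6.** *Every $\mathcal W\in\mathcal C_N(K)$ has a graphon design of order at most $7\Phi(K)$ that realizes $\mathbf J$ on $\mathbf S$ w.h.p.*

*Proof.* Use the variable $x=1-t/d$, in which $\Sigma$ becomes a set $\Sigma'\subset[\gamma/d,2]$. Normalize the given filter to equal $1$ at $x=0$. It then has the form $\prod(1-x/\zeta_k)$ and is at most $1/3$ in modulus on $\Sigma'$.

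Replace each $\zeta_k$ by the point of $[\gamma/d,2]$ nearest to $|\zeta_k|$, and add zeros at $2$ if there are fewer than $K$. Neither operation increases the modulus on $[\gamma/d,2]$. We obtain
$$G(x)=\prod_{k=1}^K(1-x/z_k),\qquad\gamma/d\le z_1\le\dots\le z_K\le2,\qquad|G|\le1/3\text{ on }\Sigma'.$$

Put $\epsilon=\delta/d$, $\ell_k=\log(z_k/\epsilon)$ and $\sigma_k=\log\ell_k$. Then
$$(1/2-\alpha-o(1))\log N\le\ell_k\le(1/2+o(1))\log N,$$
so $\sigma_K-\sigma_1\le\beta+o(1)$. Define
$$n_k=2+\Big\lceil\sum_{l<k}n_l(\sigma_k-\sigma_l)\Big\rceil.$$
Let $m_k=n_k$ if $z_k<1/4$, and $m_k=2n_k$ otherwise. Both sequences are nondecreasing. The design is
$$Q(x)=\prod_k(1-x/z_k)^{m_k}.$$

*Order.* Let $s_k=\sum_{l\le k}n_l$ and $b_k=3+\sum_{l<k}n_l(\sigma_k-\sigma_l)$. Then
$$hs_k\le hs_{k-1}+hb_k,\qquad b_{k+1}=b_k+(\sigma_{k+1}-\sigma_k)s_k.$$
The vector $(\sqrt h\,s,\,b)$ starts at $(0,3)$. It is dominated coordinatewise by the result of applying, alternately, shears with parameters $\sqrt h$ and $(\sigma_{k+1}-\sigma_k)/\sqrt h$. A shear with parameter $y\ge0$ has norm $y/2+\sqrt{1+y^2/4}\le e^{y/2}$. Therefore
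$$\sqrt h\,s_K\le3\exp\Big(\frac{K\sqrt h}2+\frac{\beta+o(1)}{2\sqrt h}\Big)=(3+o(1))e^{\sqrt{\beta K}}.$$
Thus $\deg Q\le2s_K\le7\Phi(K)$, a bound independent of $N$.

*Accuracy.* Assume the conclusions of Proposition 5. The leading eigenvalue has $|x|\le3\epsilon=o(z_1)$, so $Q=1+o(1)$ there. Any other eigenvalue corresponds to some $x>0$ within $\rho$ of $\Sigma'$, where $\rho=3\epsilon$ if $x\le1/2$ and $\rho=3\sqrt\epsilon$ otherwise.

Suppose first that $|x-z_k|\ge\rho\log N$ for all $k$. Comparing each factor with its value at the nearby point of $\Sigma'$ gives $|G(x)|\le0.4$. Every tail product $G_k=\prod_{l\ge k}(1-x/z_l)$ has modulus at most $1$. Indeed, if $x\le2z_k$, each of its factors has modulus at most $1$. If $x>2z_k$, each omitted factor has modulus at least $1$, so $|G_k|\le|G|$. Since $Q=G^{m_1}\prod_{k\ge2}G_k^{m_k-m_{k-1}}$, we get $|Q(x)|\le0.16$.

Suppose instead that $|x-z_k|<\rho\log N$ for some $k$. Then $|x-z_k|\le3\epsilon_k\log N=o(z_k)$, where $\epsilon_k=\epsilon$ if $z_k<1/4$ and $\epsilon_k=\sqrt\epsilon$ otherwise. The factors with $l>k$ have modulus at most $1$, and those with $l<k$ have modulus at most $2z_k/z_l$. By the choice of the $m_k$,
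$$m_l\log(z_k/z_l)=n_l(\ell_k-\ell_l)+O(1),\qquad m_k\log(z_k/\epsilon_k)=n_k\ell_k+O(1).$$
Using $\ell_k-\ell_l\le\ell_k(\sigma_k-\sigma_l)$, we conclude that
$$\log|Q(x)|\le\sum_{l<k}n_l(\ell_k-\ell_l)-n_k\ell_k+O(\log\log N)\le-2\ell_k+O(\log\log N)\to-\infty.$$

The total error is therefore at most $0.16+o(1)$. ∎

### C. An extremal block model

Take $K\ge3$ so large that $h\le1$ and $K\ge2k_0+1$, where $k_0=\lceil h^{-1/2}\rceil$. For $1\le k\le K-1$ set
$$y_k=(1/2-\alpha)e^{(k-1)h},\qquad\gamma_k=N^{y_k-1/2},$$
and let $\gamma_0=0$. Then $\gamma_1=\gamma$ and $y_{K-1}<1/2$.

Split $[0,1]$ into $K$ equal blocks. Let $\psi_0=1$. For $k\ge1$, let $\psi_k$ be the normalization of the function equal to $0$ before block $k$, to $K-k$ on block $k$, and to $-1$ after it. These functions are an orthonormal basis of the block-constant functions. Define
$$\mathcal W_N=\sum_{k=0}^{K-1}\Big(\frac1K-\gamma_k\Big)\psi_k\otimes\psi_k=1_{\text{same block}}-\sum_{k\ge1}(\gamma_k-\gamma_{k-1})\sum_{l\ge k}\psi_l\otimes\psi_l.$$

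The inner sum is the kernel of the projection onto the mean-zero block-constant functions supported on blocks $k,\dots,K$. It is nonnegative on diagonal blocks and nonpositive elsewhere. So $\mathcal W_N$ is a graphon, within $O(\gamma_{K-1})$ of a $0/1$ kernel. Its degree is $1/K$ and its gap is $\gamma$. The filter
$$p(t)=Kt\prod_{k\ge1}\frac{t-1/K+\gamma_k}{\gamma_k}$$
has order $K$ and satisfies $p(T)=\Pi$ exactly. Hence $\mathcal W_N\in\mathcal C_N(K)$.

Next we locate the spectrum of the sample by the usual first-order expansion (compare [13]). Let $\mathbf P=[\mathcal W_N(\mu_i,\mu_j)]$. The edge variances are $O(\gamma_{K-1})$, a negative power of $N$. Matrix Bernstein therefore gives $\|\mathbf S-\mathbf P/N\|=o_P(N^{-1/2})$.

The nonzero eigenvalues of $\mathbf P/N$ are those of $\boldsymbol\Lambda^{1/2}\boldsymbol\Gamma\boldsymbol\Lambda^{1/2}$, where
$$\boldsymbol\Lambda=\operatorname{diag}(1/K-\gamma_k),\qquad\Gamma_{kl}=N^{-1}\sum_i\psi_k(\mu_i)\psi_l(\mu_i).$$
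Here $\boldsymbol\Gamma-\mathbf I=O_P(N^{-1/2})$, and the entries of $\boldsymbol\Lambda$ are separated by at least $\gamma/2$. The second-order perturbation term is thus $O_P(1/(N\gamma))=o_P(N^{-1/2})$. Consequently
$$\hat\lambda_{k+1}=(1/K-\gamma_k)\Gamma_{kk}+o_P(N^{-1/2})\qquad(0\le k<K), \tag{4}$$
and all other eigenvalues are $o_P(N^{-1/2})$.

For $k\ge1$ the function $\psi_k^2$ is not constant. So $\sqrt N(\hat\lambda_{k+1}-1/K+\gamma_k)$ has a nondegenerate normal limit, and
$$\sup_{w\in\mathbb C}\ \mathbb P\big(|\hat\lambda_{k+1}-w|\le N^{-1/2}/\log N\big)\to0\qquad(1\le k<K). \tag{5}$$

**Proposition 7.** *On samples from $\mathcal W_N$, every graphon design of order less than $e^{-5-3\beta/2}\,\Phi(K)$ fails w.h.p. to realize $\mathbf J$.*

*Proof.* Suppose that, for infinitely many $N$, designs $p_N$ of a fixed order $n$ succeed with probability bounded away from zero. We bound $n$ from below.

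By (4), (5) and Proposition 5, for each large such $N$ we can choose a sample with the following properties, for $1\le k<K$:

- $x_k:=\hat\lambda_1-\hat\lambda_{k+1}=N^{y_k-1/2+o(1)}$;
- no zero of $p_N$ is within $N^{-1/2}/\log N$ of $\hat\lambda_{k+1}$;
- $p_N(\hat\lambda_1)\ge3/4-o(1)$ and $|p_N(\hat\lambda_{k+1})|\le1/4+o(1)$.

Write the zeros of $p_N$ as $\hat\lambda_1-\zeta_i$. Then
$$\prod_{i=1}^n|1-x_k/\zeta_i|\le1/2. \tag{6}$$
Pass to a subsequence along which $\log(\sqrt N|\zeta_i|)/\log N\to v_i\in[-\infty,\infty]$ for each $i$. Let $m_k=\#\{i:v_i=y_k\}$.

The factors of (6) are of three kinds.

- If $v_i>y_k$, the factor tends to $1$.
- If $v_i<y_k$, it tends to infinity. When $v_i=y_l$ it equals $N^{y_k-y_l+o(1)}$.
- If $v_i=y_k$, it is at least $N^{-y_k-o(1)}$, because the zeros avoid $\hat\lambda_{k+1}$.

So (6) forces $m_k\ge1$ and $m_ky_k\ge\sum_{l<k}m_l(y_k-y_l)$. That is,
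$$m_k\ge\max(1,b_k),\qquad b_k:=\sum_{l<k}m_l\big(1-e^{-(k-l)h}\big).$$

With $s_k=\sum_{l\le k}m_l$, we have
$$b_{k+1}=(1-e^{-h})s_k+e^{-h}b_k\ge b_k,\qquad s_{k+1}\ge s_k+b_{k+1}.$$
Put $F_k=s_k+b_k/\sqrt h$. Using $1-e^{-h}\ge he^{-h}$, we obtain
$$F_{k+1}\ge s_k+(1+h^{-1/2})b_{k+1}\ge(1+\sqrt h)e^{-h}F_k\ge e^{\sqrt h-3h/2}F_k.$$
Also $F_{k_0}\ge k_0$. Since $b_k$ is nondecreasing,
$$n\ge s_{K-1}\ge s_{K-1-k_0}+k_0b_{K-1-k_0}\ge F_{K-1-k_0}\ge k_0\exp\big((K-1-2k_0)\sqrt h-3\beta/2\big).$$
Finally, $k_0\ge\sqrt{K/\beta}$, $K\sqrt h=\sqrt{\beta K}$ and $(1+2k_0)\sqrt h\le5$. Hence $n\ge e^{-5-3\beta/2}\Phi(K)$. ∎

A designer who sees the sample has no such difficulty. The filter
$$(t/\hat\lambda_1)^K\prod_{k=2}^K\frac{t-\hat\lambda_k}{\hat\lambda_1-\hat\lambda_k}$$
equals $1$ at $\hat\lambda_1$ and vanishes at $\hat\lambda_2,\dots,\hat\lambda_K$. On the remaining eigenvalues it is $O(N^{-K/2+\alpha(K-1)})=o(1)$ w.h.p. Together with Propositions 5–7, this proves the second result.

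**Theorem 2.** *Fix $0<\alpha<1/2$ and $K\ge K_0(\alpha)$, and let $N\to\infty$. Put $\beta=\log\frac1{1-2\alpha}$ and $\Phi(K)=\sqrt{K/\beta}\,e^{\sqrt{\beta K}}$.*

1. *Every graphon in $\mathcal C_N(K)$ has a graphon design of order at most $7\Phi(K)$ that realizes consensus on the sample w.h.p.*
2. *There are $K$-block graphons in $\mathcal C_N(K)$ on which order $K$ gives exact consensus in the limit, and a sample-dependent filter of order less than $2K$ realizes consensus w.h.p., yet every graphon design of order less than $e^{-5-3\beta/2}\Phi(K)$ fails w.h.p.* ∎

**Remark 2.** In Theorem 1 the task grows with $N$, and in Theorem 2 the graphon varies with $N$. Some such dependence is necessary, since a fixed filter on a fixed graphon converges. The theorems describe how far that convergence can be made uniform.

## V. Conclusion

We have determined, up to constant factors, the filter order needed when coefficients are chosen from the graphon alone in two settings. For low pass filtering on exponential graphons with large $M\le N^{1/7}$, order $M$ becomes $M+M^2/\log N$. For consensus on constant-degree graphons with gap at least $N^{-\alpha}$, fixed large order $K$ becomes $\sqrt Ke^{\sqrt{\beta K}}$ in the worst case as $N\to\infty$. In both settings the low-order filter depends on placing zeros extremely close to eigenvalues, and the sampled eigenvalues cannot be predicted that precisely. Our bounds concern simple filters in the scaled adjacency matrix. We leave open whether node-varying filters or other shift operators can avoid them.
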